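# Minimal moment conditions in Hall's Theorem for Edgeworth expansions of multivariate bootstrap distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Theorem 5.1 of Hall (1992) states that the $\nu$-term Edgeworth expansion of a bootstrap distribution has error at most $Cn^{-(\nu+1)/2}$, except on an event of probability $O(n^{-\lambda})$. Wood (2025) extended it to vector-valued smooth functions of several $d$-dimensional means, assuming $2\lambda\max(2\nu+3,d+1)$ moments, and left open the question of minimal moment conditions. We show that the correct exponent is $s=(\nu+3)(\lambda+1)$. If the observations have tails $O(y^{-2s/3})$, the conclusion holds if and only if the linear part of the statistic has tails $O(y^{-s})$. The exponent $2s/3$ cannot be lowered. For the Studentized mean vector, tails $O(y^{-s})$ for the raw data are necessary and sufficient, given a moment of some order above three. We also require less smoothness, and we need only a weak Cramér condition in the directions picked out by the linear part.

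## 1 Introduction

Statements about the higher-order accuracy of the bootstrap usually rest on an Edgeworth expansion of the resampling distribution. The remainder in this expansion is random, and it must be small outside an event whose probability is negligible in the coverage calculation at hand. Theorem 5.1 of Hall (1992) supplies such a bound for a real-valued smooth function of means, under an unspecified number of moments. It is still used in that form; see He et al. (2026). Wood (2025) gave a multivariate, $k$-sample version under $2\lambda\max(2\nu+3,d+1)$ moments. In Point 4 of his discussion he records that minimal moment conditions are unknown.

The purpose of this article is to find them for the bootstrap expansion. We bound the remainder above and below, sample by sample, and show that one sufficiently large observation is enough to spoil the expansion. The resulting conditions do not involve the dimension. For example, take the Studentized mean with $\nu=3$ and $\lambda=2$. Wood's theorem asks for 72 moments of scalar data and 168 moments of five-dimensional data. The exact condition is a tail $O(y^{-18})$ in every dimension.

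The closest other work is Song (2018). For the standardized mean and the scalar $t$ statistic, Song bounds the bootstrap remainder on the event that the $(\nu+3)$th sample moment of $X$ is bounded, where $X=(Y,Y^2)$ for the $t$ statistic. With a standard tail inequality, this leads to our sufficient condition for the mean, and to twice our exponent for the $t$ statistic. What is new here is the necessity of the conditions, the treatment of general statistics, and the sharp reduced requirements on coordinates that enter nonlinearly.

Several of our ideas have precedents. For non-bootstrap expansions, the fact that nonlinear coordinates need fewer moments is exploited by Chibisov (1980), Hall (1987), Bhattacharya and Ghosh (1988), Babu and Bai (1993) and Das (2026). Our weights are a version of that idea. Our Cramér-type assumption combines the partial condition of Bai and Rao (1991) with the weak condition of Angst and Poly (2017). Song (2018) also uses the weak condition, and treats the empirical characteristic function through a U-statistic inequality. The factor $\lambda+1$ is familiar from Baum and Katz (1965). The effect of extreme observations on bootstrap convergence rates was studied by Hall (1988).

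Section 2 states the main results. Section 3 introduces weights and a more general theorem. Section 4 proves an expansion for polynomials of bounded sums, and Section 5 defines the sets of samples to which it applies. The theorems are proved in Section 6, and Section 7 contains further discussion. The proofs do not use the theorems of Hall or Wood.

## 2 Notation, assumptions and main results

### 2.1 Notation and assumptions

Fix an integer $\nu\ge1$ and put $r=\nu+3$. Let $X_1,\dots,X_k$ be random vectors in $\mathbb R^d$ with means $\mu_j$ and characteristic functions $\chi_j$. We observe independent random samples $\{X_{j1},\dots,X_{jn_j}\}$ from these populations, with $n=\sum n_j$. Each sample is resampled independently with replacement, and $P^*,E^*$ refer to the resampling.

Let $\mu,\bar X,\bar X^*\in\mathbb R^{kd}$ be the stacked population, sample and resample means. For a measurable $\mathbb R^q$-valued function $g(x;x')$, put
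$$S=n^{1/2}(\bar X^*-\bar X),\qquad T^*=n^{1/2}g(\bar X^*;\bar X).$$
The letters $C,c$ denote positive non-random constants that do not depend on $n$, and inequalities are asserted for large $n$. We write $O(n^{-\infty})$ for a quantity that is $O(n^{-N})$ for every $N$. For a polynomial $\pi$, $\|\pi\|$ is its largest absolute coefficient.

**(A1)** The $n_j$ are functions of $n$, defined for all large $n$, and $\min_j n_j\ge cn$.

**(A2)** Near $(\mu,\mu)$ we have $g(x;x)=0$, and the derivatives $\partial_x^\alpha g(x;x')$, $|\alpha|\le\nu+1$, exist and are Lipschitz in $(x,x')$.

Write $a_\alpha=\partial_x^\alpha g(\mu;\mu)/\alpha!$ and $\hat a_\alpha=\partial_x^\alpha g(\bar X;\bar X)/\alpha!$. Let $L=(L_1,\dots,L_k)$ and $\hat L$ be the corresponding Jacobian matrices in $x$. Each $L_j$ is $q\times d$.

**(A3)** There is $b\in[0,2/\nu)$ with the following property. For each non-zero $t\in\mathbb R^q$ there is a $j$ such that $L_j^\top t\neq0$ and
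$$\liminf\ \|u\|^b\{1-|\chi_j(u)|\}>0\tag{1}$$
as $\|u\|\to\infty$ within some open cone containing $L_j^\top t$.

This holds with $b=0$ if $L$ has rank $q$ and every $X_j$ satisfies Cramér's condition. It also permits lattice coordinates and singular covariance matrices.

**(A4)** $\mathcal B$ is a class of Borel subsets of $\mathbb R^q$ such that, for all $\delta>0$,
$$\sup_{B\in\mathcal B}\int_{(\partial B)^\delta}(1+\|x\|)^{-q-1}dx\le C\delta,$$
where $(\partial B)^\delta$ is the $\delta$-neighbourhood of the boundary of $B$.

Wood assumes that $\mathcal B$ is closed under translation and that $(\partial B)^\delta$ has Gaussian measure $O(\delta)$, uniformly in $B$. Then every unit cube meets $(\partial B)^\delta$ in volume $O(\delta)$, and summing over cubes gives (A4). In particular, the convex sets satisfy (A4).

Let $\Psi_\Sigma[\pi]$ be the signed measure with density $\pi(-\partial)\phi_{0,\Sigma}$, where $\phi_{0,\Sigma}$ is the $N(0,\Sigma)$ density. Its Fourier transform is $\pi(\mathrm it)e^{-t^\top\Sigma t/2}$. We call $\mathcal B$ *separating* if no such measure with $\pi\ne0$ vanishes on all of $\mathcal B$. The half-spaces, the balls and the convex sets each form a separating class.

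We next recall the formal expansion. Let $Z$ be a bounded centred random vector and $H(z)=\log Ee^{z^\top Z}$. Let $f(z)=\Lambda z+h(z)$, where the polynomial $h$ has only terms of degree at least two. Put $\Sigma=\operatorname{Var}(\Lambda Z)$, $H_\theta(z)=\theta^{-2}H(\theta z)$ and $h_\theta(z)=\theta^{-1}h(\theta z)$. Define polynomials $\pi_m$ by the identity of formal series
$$\sum_{m\ge0}\theta^m\pi_m(t)=e^{-t^\top\Sigma t/2}\Big[\exp\{t^\top h_\theta(\partial_z)\}\,e^{H_\theta(z)}\Big]_{z=\Lambda^\top t}.\tag{2}$$
The degree of $\pi_m$ is at most $3m$, and $\pi_m$ is unaffected by an invertible linear change of the coordinates of $Z$.

Apply this, conditionally on the data, to $S$ and the Taylor polynomial
$$\hat f(z)=\sum_{1\le|\alpha|\le\ell}n^{-(|\alpha|-1)/2}\hat a_\alpha z^\alpha .$$
Write the resulting $\pi_m$ as $n^{-m/2}\hat\pi_m$, and put $\hat\Sigma=\operatorname{Var}^*(\hat LS)$. For $m\le\nu$, $\hat\pi_m$ does not depend on the choice of $\ell\ge\nu+1$. The bracket in (2) is the formal moment generating function of $\hat f(S)$, with $\theta$ counting powers of $n^{-1/2}$. So this is the usual expansion built from approximate cumulants, and $\hat\Sigma=I_q$ for a standardized statistic. Its error is
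$$\Delta_n=\sup_{B\in\mathcal B}\Big|P^*(T^*\in B)-\sum_{m=0}^\nu n^{-m/2}\Psi_{\hat\Sigma}[\hat\pi_m](B)\Big|,$$
with $\Delta_n=\infty$ if the expansion is undefined.

### 2.2 The main results

The conclusion of Hall and Wood is that, for some constant $C_0$,
$$P\{\Delta_n>C_0n^{-(\nu+1)/2}\}=O(n^{-\lambda}).\tag{3}$$

**Theorem 1.** *Assume (A1)–(A4). Let $\lambda>0$ and $s=(\nu+3)(\lambda+1)$, and suppose that*
$$P(\|X_j\|>y)=O(y^{-2s/3}),\qquad j=1,\dots,k.\tag{4}$$

*(i) If*
$$P(\|L_jX_j\|>y)=O(y^{-s}),\qquad j=1,\dots,k,\tag{5}$$
*then (3) holds. Moreover, $\|\hat\Sigma\|$, $\|\hat\Sigma^{-1}\|$ and $\|\hat\pi_1\|,\dots,\|\hat\pi_\nu\|$ are at most $C_0$ with probability $1-O(n^{-\lambda})$.*

*(ii) Conversely, if $\mathcal B$ is separating and (3) holds, then (5) holds.*

*(iii) For every $\nu$ and $\lambda$, part (i) becomes false if $2s/3$ in (4) is replaced by any smaller number.*

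In particular, $(\nu+3)(\lambda+1)$ finite moments always suffice.

With fewer moments the expansion remains valid at a slower rate. For $2<p\le r$, consider the statement that, for some $C_0$,
$$P\{\Delta_n>C_0n^{-r(1/2-1/p)}\}=O(n^{-\lambda}).\tag{6}$$
For $p=r$ this is (3).

Our second result concerns the Studentized mean $T^*=n^{1/2}(\hat V^*)^{-1/2}(\bar Y^*-\bar Y)$. Here the data are copies of $Y\in\mathbb R^q$, and $\hat V^*$ is the resample covariance matrix with divisor $n$. We may assume $EY=0$. In the notation above, $k=1$, $X_1=(Y,YY^\top)$ with repeated entries omitted, and $g(x;x')=(x_2-x_1x_1^\top)^{-1/2}(x_1-x_1')$.

**Theorem 2.** *Suppose that $Y$ has a non-singular covariance matrix and a finite moment of some order greater than 3. Assume (A3) and (A4), with $\mathcal B$ separating. Let $\lambda>0$ and $3<p\le\nu+3$. Then the Studentized mean satisfies (6) if and only if*
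$$P(\|Y\|>y)=O(y^{-p(\lambda+1)}).$$
*In particular, (3) holds if and only if $P(\|Y\|>y)=O(y^{-(\nu+3)(\lambda+1)})$.*

## 3 Weights and a general theorem

### 3.1 Definition of the weights

Give coordinate $l$ of $\mathbb R^{kd}$ a weight $w_l\in[1,2]$, and put $\bar w=\max w_l$. For a multi-index $\alpha$, write
$$[\alpha]=\sum_l w_l\alpha_l,\qquad \gamma(\alpha)=2|\alpha|-[\alpha]\ge0 .$$
The weights are *admissible* if $a_\alpha=0$ whenever $\gamma(\alpha)<1$. If $\bar w>3/2$, admissibility also includes the requirement that $g$ be infinitely differentiable near $(\mu,\mu)$. If $\bar w\le3/2$, it says only that the columns of $L$ with $w_l>1$ vanish.

Define
$$W_j=\max\Big\{1,\ \max_l|X_j^{(l)}-\mu_j^{(l)}|^{1/w_l}\Big\},$$
where $l$ runs over the coordinates of population $j$. Define $W_{ji}$ in the same way from $X_{ji}$, and put
$$M=\max_{j,i}W_{ji},\qquad \rho_e=n^{-1}\sum_{j,i}W_{ji}^e\quad(e\ge0).$$

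### 3.2 Definition of the polynomial $Q$

The polynomial $Q$ will describe the contribution of one large observation to the remainder. Suppose that the weights are admissible and that $EW_j^2<\infty$ for each $j$.

Let $V_0$ be the covariance matrix of $n^{1/2}(\bar X-\mu)$ after the coordinates of weight greater than one have been replaced by zero. Let $G\sim N(0,V_0)$, and put
$$A_0(x)=\sum_{\gamma(\alpha)=1,\ |\alpha|\le r}a_\alpha x^\alpha .$$
Since $A_0$ is affine in the coordinates of weight one, the following expectation is finite and can be expanded in powers of $x$:
$$e^{-t^\top LV_0L^\top t/2}\,E\exp\{t^\top A_0(G+x)\}=\sum_\beta q_\beta(t)x^\beta.\tag{7}$$
Each $q_\beta$ is a polynomial in $t$. It depends on $n$ only through the ratios $n_j/n$, and its coefficients are bounded.

Put $Q(x)=\sum_{[\beta]=r}q_\beta x^\beta$, which is again a polynomial in $t$. For $x\in\mathbb R^d$, let $Q_j(x)$ be the value of $Q$ at the vector whose $j$th block is $(n/n_j)(x-\mu_j)$ and whose other blocks are zero. Then $\|Q_j(X_j)\|\le CW_j^r$.

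**Theorem 3.** *Assume (A1)–(A4), and let the weights be admissible. Let $\lambda>0$ and $1+\bar w<p\le r$.*

*(i) If*
$$P(W_j>y)=O(y^{-p(\lambda+1)}),\qquad j=1,\dots,k,\tag{8}$$
*then (6) holds. When $p=r$, so does the second assertion of Theorem 1(i).*

*(ii) Conversely, let $\mathcal B$ be separating. Suppose that, for some $p_1>1+\bar w$, some $c_1>0$ and every $j$, we have $EW_j^{p_1}<\infty$ and*
$$\sup_nP\{W_j>y,\ \|Q_j(X_j)\|<c_1W_j^r\}=O(y^{-p(\lambda+1)}).\tag{9}$$
*Then (6) implies (8).*

## 4 An expansion for polynomials of bounded sums

Part (ii) of the next result plays the role of Hall's Lemma 5.3 and Wood's Proposition 1. It applies directly to the possibly discrete sum, rather than to its Gaussian limit.

**Proposition 1.** *Fix $K,a,\epsilon>0$ and $\ell$, and assume (A4). Let $Z=\zeta_1+\dots+\zeta_n$ be a sum of independent centred vectors in $\mathbb R^{kd}$. Let $0<\tau\le n^{-\epsilon}$ and*
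$$f(z)=\Lambda z+h(z),\qquad h(z)=\sum_{2\le|\alpha|\le\ell}\tau^{|\alpha|-1}c_\alpha z^\alpha .$$
*Suppose that $\|\zeta_i\|\le K\tau$, that $E\|Z\|^2$, $\|\Lambda\|$ and the $\|c_\alpha\|$ are at most $K$, and that*
$$|Ee^{\mathrm iu^\top Z}|\le\exp\{-K^{-1}\min(\|t\|^2,n^\epsilon)\}\tag{10}$$
*whenever $\|t\|\le n^{a+\epsilon}$ and $\|u-\Lambda^\top t\|\le\|t\|/K$. Then the eigenvalues of $\Sigma=\operatorname{Var}(\Lambda Z)$ lie in $[c,C]$, and the following hold.*

*(i) For every sufficiently large fixed $J$, with $\pi_m$ as in (2),*
$$\sup_{B\in\mathcal B}\Big|P\{f(Z)\in B\}-\sum_{m=0}^J\Psi_\Sigma[\pi_m](B)\Big|\le Cn^{-a}.$$

*(ii) Let $\Gamma$ be a square matrix with $\|\Gamma\|\le n$, $\|\Gamma\zeta_i\|\le K$ and $E\|\Gamma Z\|^2\le K$. For each fixed integer $N\ge0$ and all $\delta\ge n^{-a}$,*
$$\sup_{B\in\mathcal B}E\big[(1+\|\Gamma Z\|^2)^N;\ f(Z)\in(\partial B)^\delta\big]\le C\delta .$$

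*The constants are uniform over all $Z$, $f$, $\tau$ and $\Gamma$ satisfying these conditions.*

**Proof of Proposition 1.** Taking $u=\Lambda^\top t$ and $t\to0$ in (10) gives $\Sigma\ge2K^{-1}I_q$. The upper bound on $\Sigma$ is clear. By Bernstein's inequality, $Z$ and $\Gamma Z$ have uniformly exponential tails. Let $\omega$ be either $1$ or
$$\omega(z)=(1+\|\Gamma z\|^2)^N(1+\|f(z)\|^2)^q,$$
and put $\psi_\omega(t)=E[\omega(Z)e^{\mathrm it^\top f(Z)}]$.

*Large $t$.* We claim that
$$\psi_\omega(t)=O(n^{-\infty})\quad\text{uniformly for } n^{\epsilon/2}\le\|t\|\le n^{a+\epsilon}.\tag{11}$$
Take a smooth compactly supported function $\varrho$ equal to one on the unit ball, and put $F(z)=\omega(z)\varrho(z/\log^2n)e^{\mathrm it^\top f(z)}$. Then $\psi_\omega(t)=EF(Z)+O(n^{-\infty})$, and
$$EF(Z)=(2\pi)^{-kd}\int\hat F(u)\,Ee^{\mathrm iu^\top Z}du,\qquad \hat F(u)=\int F(z)e^{-\mathrm iu^\top z}dz.$$
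Write $v=u-\Lambda^\top t$. The region $\|v\|\le\|t\|/K$ contributes $O(n^{-\infty})$ by (10), because $|\hat F|$ and the volume of the region are bounded by powers of $n$.

Outside this region, the phase in $\hat F(u)$ is $\|v\|\varphi(z)$, where $\varphi(z)=\{t^\top h(z)-v^\top z\}/\|v\|$. On the support of $F$, every derivative of $h$ is $O(\tau\log^{2\ell}n)$. Hence $\|\nabla\varphi\|\ge1/2$ there, and the derivatives of $\varphi$ are bounded. Integrating by parts $m$ times gives $|\hat F(u)|\le C_mn^{C}\|v\|^{-m}$, where the exponent $C$ does not depend on $m$. Since $\|v\|\ge n^{\epsilon/2}/K$ and $m$ is arbitrary, (11) follows.

*Small $t$.* We use the following elementary estimate. If $\xi$ is a centred complex random variable with $|\xi|\le\eta$, and $\eta$ is small, then
$$\log Ee^\xi=\tfrac12E\xi^2+O(\eta E|\xi|^2).\tag{12}$$
For $t\in\mathbb R^q$ put $\theta_t=c_0/\{\tau(1+\|t\|)\}$, where $c_0$ is a small constant. Consider complex $\theta,z$ with $|\theta|\le\theta_t$ and $\|z-\mathrm i\Lambda^\top t\|\le1$. By (12), $H_\theta(z)$ is analytic there and differs from $\frac12z^\top\operatorname{Var}(Z)z$ by at most $C|\theta|\tau\|z\|^3\le Cc_0(1+\|t\|)^2$. Therefore $\operatorname{Re}H_\theta(z)\le C-c\|t\|^2$.

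The coefficients of $t^\top h_\theta$ are bounded for such $\theta$. Cauchy's estimates in $z$ now show that
$$\Xi(\theta,t)=\sum_{m=0}^J\frac1{m!}\Big[\{\mathrm it^\top h_\theta(\partial_z)\}^me^{H_\theta(z)}\Big]_{z=\mathrm i\Lambda^\top t}$$
is bounded by $Ce^{-c\|t\|^2}$ for $|\theta|\le\theta_t$. Its Taylor coefficients in $\theta$ of orders $m\le J$ are $\pi_m(\mathrm it)e^{-t^\top\Sigma t/2}$. By Cauchy's estimates in $\theta$, these are bounded by $Ce^{-c\|t\|^2}$ for all $t$. In particular, $\|\pi_m\|\le C$.

Now let $\|t\|\le n^{\epsilon/2}$, so that $\theta_t\ge cn^{\epsilon/2}$. Expanding $e^{\mathrm it^\top h(Z)}$ to order $J$ gives $|\psi_1(t)-\Xi(1,t)|\le C(\tau\|t\|)^{J+1}$. The Taylor remainder of $\Xi$ at $\theta=1$ is at most $C\theta_t^{-J-1}$. Thus
$$\Big|\psi_1(t)-\sum_{m=0}^J\pi_m(\mathrm it)e^{-t^\top\Sigma t/2}\Big|\le Cn^{-(J+1)\epsilon/2}.\tag{13}$$

For the same $t$, (12) gives
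$$|E\exp(\mathrm it^\top\Lambda Z+z^\top Z+\tilde z^\top\Gamma Z)|\le Ce^{-c\|t\|^2}$$
for complex $z,\tilde z$ in a small fixed ball. By Cauchy's estimates, the same bound holds for the expectation of $e^{\mathrm it^\top\Lambda Z}$ times any fixed monomial in $(Z,\Gamma Z)$. Expanding $e^{\mathrm it^\top h(Z)}$ again, we obtain $|\psi_\omega(t)|\le Ce^{-c\|t\|^2}+Cn^{-(J+1)\epsilon/2}$. For $J\ge q$, this and (11) give
$$\int_{\|t\|\le n^{a+\epsilon}}|\psi_\omega(t)|\,dt\le C.\tag{14}$$

*Smoothing.* Let $U$ be independent of $Z$, with a smooth density compactly supported in the open unit ball. Put $\tilde T=f(Z)+n^{-a}U$. The modulus of the characteristic function of $n^{-a}U$ has integral $O(n^{-\infty})$ over $\|t\|>n^{a+\epsilon}$.

By (14) and Fourier inversion, the measure $E[\omega(Z);\tilde T\in\cdot\,]$ has a uniformly bounded density. Since $\|\tilde T-f(Z)\|\le1$, the measure $E[(1+\|\Gamma Z\|^2)^N;\tilde T\in\cdot\,]$ has density at most $C(1+\|x\|)^{-2q}$. For $\delta\ge n^{-a}$, the event $f(Z)\in(\partial B)^\delta$ implies $\tilde T\in(\partial B)^{2\delta}$. So (A4) proves (ii).

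For (i), write $\Psi=\sum_{m\le J}\Psi_\Sigma[\pi_m]$, and let $\tilde\Psi$ be its convolution with the law of $n^{-a}U$. By (11) and (13), the densities of $\tilde T$ and $\tilde\Psi$ differ by at most $Cn^{(q-J-1)\epsilon/2}$. Both have absolute integral $O(n^{-\infty})$ outside the ball of radius $n$. For large $J$, their total variation distance is therefore $O(n^{-a})$.

The total variation of $\tilde\Psi-\Psi$ is also $O(n^{-a})$, since the gradient of the density of $\Psi$ is bounded in $L^1$. Finally, by (ii),
$$|P(\tilde T\in B)-P\{f(Z)\in B\}|\le P\{f(Z)\in(\partial B)^{n^{-a}}\}\le Cn^{-a}.\qquad\square$$

## 5 The sets $\mathcal E_1$, $\mathcal E_2$ and $\mathcal E_3$

By (A3) and compactness of the unit sphere, there are closed cones $\mathcal C_j\subset\mathbb R^d$, possibly equal to $\{0\}$, and a number $\eta_0>0$ with two properties. First, (1) holds in $\mathcal C_j$. Second, for each $t$ there is a $j$ such that
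$$\|v-L_j^\top t\|\le\eta_0\|t\|\quad\Longrightarrow\quad v\in\mathcal C_j\ \text{ and }\ \|v\|\ge\eta_0\|t\|.\tag{15}$$

Let $\hat\chi_j$ be the empirical characteristic function of sample $j$. Let $\hat V_0$ be $\operatorname{Var}^*(S)$ with the rows and columns of weight greater than one replaced by zero. For $p>1+\bar w$, define
$$\begin{aligned}
\mathcal E_1&=\{\rho_p\le C_1\},\\
\mathcal E_2&=\{\|\bar X-\mu\|\le n^{-1/p-\epsilon},\ \|\hat V_0-V_0\|\le n^{-\epsilon}\},\\
\mathcal E_3&=\{1-|\hat\chi_j(u)|^2\ge C_1^{-1}\min(\|u\|^2,n^{\epsilon-1})\text{ for all } j \text{ and all } u\in\mathcal C_j \text{ with } \|u\|\le n^{\nu/2+2\epsilon}\},
\end{aligned}$$
and let $\mathcal E(p)$ be their intersection. Here $C_1$ is large and $\epsilon>0$ is small. In particular, $\epsilon<1/2-1/p$ and $b(\nu/2+2\epsilon)\le1-\epsilon$.

**Lemma 1.** *If (8) holds, then $1-P(\mathcal E_1\cap\mathcal E_2)=O(n^{-\lambda})$.*

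**Proof of Lemma 1.** By (8), $P(M>n^{1/p})=O(n^{-\lambda})$. We may therefore multiply each summand below by the indicator of $\{W_{ji}\le n^{1/p}\}$.

Put $\lambda_0=\min(1,\lambda/2)$. The truncated variables $W_{ji}^p$ lie in $[0,n]$, have bounded means, and have total variance at most $Cn^{2-\lambda_0}$. By Bennett's inequality, their sum exceeds its mean by $xn$ with probability at most $(Cn^{-\lambda_0}/x)^x$. Taking $x=\lambda/\lambda_0$ deals with $\mathcal E_1$.

Next suppose that $|\varphi(X_j)|\le W_j^e$ with $e\le2$, and put $\beta=\max(1/2,e/p)$. The truncated variables $\varphi(X_{ji})$ are bounded by $n^\beta$ and have total variance at most $Cn^{2\beta}$. Truncation changes the mean of their sum by at most $Cn^\beta$. By Bernstein's inequality, the sample average of $\varphi$ is within $n^{\beta-1+\epsilon}$ of $E\varphi(X_j)$ with probability $1-O(n^{-\lambda})$.

For a centred coordinate take $e=\bar w$. Then $\beta-1<-1/p$, because $p>1+\bar w\ge2$. For a product of two centred coordinates of weight one take $e=2$, so that $\beta<1$. For small $\epsilon$, these two cases deal with $\mathcal E_2$. $\square$

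**Lemma 2.** *$P(\mathcal E_1\setminus\mathcal E_3)=O(n^{-\infty})$.*

**Proof of Lemma 2.** Fix $j$, and let $\xi$ be the difference of two independent copies of $X_j$. Put
$$D(u)=1-|\chi_j(u)|^2=E\{1-\cos(u^\top\xi)\}.$$
Then $\hat D(u)=1-|\hat\chi_j(u)|^2$ is $1-n_j^{-1}$ times the corresponding U-statistic. If $D(u)=0$, then $D$ vanishes at all integer multiples of $u$. So (1) implies that $D>0$ on $\mathcal C_j\setminus\{0\}$.

By compactness, there is an $R$ such that $V_R=E[\xi\xi^\top;\|\xi\|\le R]$ satisfies $u^\top V_Ru\ge c\|u\|^2$ on $\mathcal C_j$. By Hoeffding's (1963) inequality for bounded U-statistics, its empirical version $\hat V_R$ has the same property, with $c/2$ in place of $c$, outside an event of exponentially small probability. For $\|u\|\le1/R$ we have $\hat D(u)\ge u^\top\hat V_Ru/3$, which settles this range.

In the remaining range, $D(u)\ge cn^{\epsilon-1}$. Following Hoeffding, write the U-statistic as an average of means of $\lfloor n_j/2\rfloor$ independent variables with values in $[0,2]$. Jensen's inequality and the multiplicative Chernoff bound give
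$$P\{\hat D(u)\le D(u)/4\}\le\exp\{-\lfloor n_j/2\rfloor D(u)/16\}\le\exp(-cn^\epsilon).$$
Apply this on an $n^{-2}$-net of the range with polynomially many points. On $\mathcal E_1$, the function $\hat D$ has Lipschitz constant at most $C\rho_2\le C$, so the bound extends from the net to the whole range. $\square$

## 6 Proofs of the theorems

Step 1 estimates the polynomials $\hat\pi_m$. Step 2 bounds $\Delta_n$ above and below on $\mathcal E(p)$. Step 3 converts these bounds into tail conditions.

In Steps 1 and 2 the weights are admissible, $1+\bar w<p<r$, and the data lie in $\mathcal E(p)$. We take $\ell=\nu+1$ if $\bar w\le3/2$. Otherwise $\ell\ge r$ is a large fixed integer. Since $M\le(C_1n)^{1/p}$ and $\hat a_\alpha-a_\alpha=O(\|\bar X-\mu\|)$, we have
$$\tau:=n^{-1/2}M\le n^{-\epsilon},\qquad M\|\hat a_\alpha\|\le Cn^{-\epsilon}\quad\text{if }\gamma(\alpha)<1,\ |\alpha|\le\ell.\tag{16}$$

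### 6.1 Step 1: the polynomials $\hat\pi_m$

**Lemma 3.** *For each fixed $m$, $\|\hat\pi_m\|\le C\rho_{m+2}$. Moreover, for some $\vartheta\in[0,1)$,*
$$\Big\|\hat\pi_{\nu+1}-n^{-1}\sum_{j,i}Q_j(X_{ji})\Big\|\le CR_n,\qquad R_n=\rho_r^\vartheta+n^{-\epsilon}\rho_r .$$
*If $p$ is sufficiently close to $r$, one may take $\vartheta=0$.*

**Proof of Lemma 3.** The function $e\mapsto\rho_e$ is non-decreasing and log-convex, with $\rho_0=1$ and $\rho_p\le C_1$. Hence, for $e,e'\ge0$,
$$\rho_e\rho_{e'}\le\rho_{e+e'},\qquad \rho_{2+e}\rho_{2+e'}\le C_1\rho_{2+e+e'},\qquad\rho_{e+e'}\le M^{e'}\rho_e.\tag{17}$$
Log-convexity also shows that, if every $e_u<r$ and $\sum_u(e_u-2)_+\le r-2$, then
$$\prod_u\rho_{e_u}\le C\rho_r^\vartheta,\qquad\vartheta=\frac{\sum_u(e_u-p)_+}{r-p}<1.\tag{18}$$
Indeed, $\vartheta<1$ is clear if at most one $e_u$ exceeds $p$. Otherwise the numerator is at most $r-2-2(p-2)<r-p$. We use only finitely many instances of (18), and take the largest $\vartheta$. This is zero when $p$ is close to $r$.

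Write the cumulants of $S$ as $n^{-(|\beta|-2)/2}\hat\kappa_\beta$, for $|\beta|\ge2$. If $\beta$ is supported in block $j$, then $\hat\kappa_\beta$ is $(n/n_j)^{|\beta|-1}$ times a cumulant of sample $j$. If $\beta$ involves more than one block, then $\hat\kappa_\beta=0$. Expressing sample cumulants through sample moments about $\mu_j$, and using (17), gives $|\hat\kappa_\beta|\le C\rho_{[\beta]}$.

By (2), $\hat\pi_m$ is a finite linear combination, with universal coefficients, of products
$$\prod_v(t^\top\hat a_{\alpha_v})\prod_u\hat\kappa_{\beta_u},\qquad|\alpha_v|\ge1,\quad|\beta_u|\ge2,\tag{19}$$
in which
$$\sum_v\alpha_v=\sum_u\beta_u,\qquad\sum_v(|\alpha_v|-1)+\sum_u(|\beta_u|-2)=m.$$
The first relation holds because each variable $z_l$ attached to a cumulant is either removed by a derivative or replaced by $(\hat L^\top t)_l$. The second counts powers of $\theta$. Together they give the key identity
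$$\sum_u([\beta_u]-2)=m-\sum_v\{\gamma(\alpha_v)-1\}.\tag{20}$$
Every summand on the left is non-negative.

Let $I$ be the number of $v$ with $\gamma(\alpha_v)<1$. The right side of (20) is at most $m+I$. By (16) and (17), the norm of (19) is at most
$$C(n^{-\epsilon}/M)^I\rho_{m+2+I}\le Cn^{-\epsilon I}\rho_{m+2}.$$
This proves the first assertion.

Now take $m=\nu+1=r-2$. Products with $I\ge1$ are $O(n^{-\epsilon}\rho_r)$. Products with $I=0$ and every $[\beta_u]<r$ are $O(\rho_r^\vartheta)$, by (18). By (20), each remaining product has the following form: every $\gamma(\alpha_v)$ equals 1, one $[\beta_u]$ equals $r$, and all other cumulants are entries of $\hat V_0$. Conversely, (20) shows that products of this form occur in (2) only at order $m=r-2$.

To sum these products, we may therefore put $\theta=1$ in (2), discard all other coefficients and cumulants, and take the part linear in the $\hat\kappa_\beta$ with $[\beta]=r$. With $a_\alpha,V_0$ in place of $\hat a_\alpha,\hat V_0$, the coefficient of $\hat\kappa_\beta$ is
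$$e^{-t^\top LV_0L^\top t/2}\Big[\exp\{t^\top(A_0-L)(\partial_z)\}\,\frac{z^\beta}{\beta!}\,e^{z^\top V_0z/2}\Big]_{z=L^\top t}.$$
Since $z^\beta e^{z^\top V_0z/2}=\partial_x^\beta Ee^{z^\top(G+x)}|_{x=0}$, this equals $q_\beta(t)$ in (7). It is a polynomial in $a_\alpha$ and $V_0$, so restoring the sample values changes it by $O(n^{-\epsilon})$. Thus
$$\hat\pi_{\nu+1}=\sum_{[\beta]=r}q_\beta\hat\kappa_\beta+O(R_n).$$

Finally, let $[\beta]=r$, with $\beta$ supported in block $j$. The moment–cumulant relations and (18) give
$$\hat\kappa_\beta=n^{-1}\sum_i\{(n/n_j)(X_{ji}-\mu_j)\}^\beta+O(\rho_r^\vartheta).$$
This proves the second assertion. $\square$

### 6.2 Step 2: bounds for the remainder

**Proposition 2.** *On $\mathcal E(p)$, the eigenvalues of $\hat\Sigma$ lie in $[c,C]$ and*
$$n^{(\nu+1)/2}\Delta_n\le C\rho_r.\tag{21}$$
*If $\mathcal B$ is separating, then also*
$$n^{(\nu+1)/2}\Delta_n\ge c\Big\|n^{-1}\sum_{j,i}Q_j(X_{ji})\Big\|-CR_n,\tag{22}$$
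*where $R_n$ is as in Lemma 3, with a possibly larger $\vartheta<1$. Again $\vartheta=0$ if $p$ is close to $r$.*

**Proof of Proposition 2.** Put $D=\operatorname{diag}(M^{w_l-1})$ and $Z=D^{-1}S$. We check the conditions of Proposition 1 under $P^*$, with $a=(\nu+1)/2$.

The $n$ summands of $Z$ are bounded by $C\tau$, and $E^*Z_l^2\le CM^{2-2w_l}\rho_{2w_l}\le C\rho_2\le C$. Also
$$\hat f(S)=\sum_\alpha\tau^{|\alpha|-1}M^{1-\gamma(\alpha)}\hat a_\alpha Z^\alpha,$$
and the coefficients $M^{1-\gamma(\alpha)}\hat a_\alpha$ are bounded, by (16). The linear part is $\Lambda=\hat LD$.

Suppose that $\|u-\Lambda^\top t\|\le\|t\|/K$, with $K$ large, and put $v=D^{-1}u$. Since $\|D^{-1}\|\le1$ and $\hat L-L=o(1)$, we have $\|v-L^\top t\|\le\eta_0\|t\|$. By (15), some block $v_j$ lies in $\mathcal C_j$ and satisfies $\eta_0\|t\|\le\|v_j\|\le C\|t\|$. For $\|t\|\le n^{a+\epsilon}$, the definition of $\mathcal E_3$ then gives
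$$|E^*e^{\mathrm iu^\top Z}|\le|\hat\chi_j(n^{1/2}v_j/n_j)|^{n_j}\le\exp\{-c\min(\|t\|^2,n^\epsilon)\}.$$
This is (10), so Proposition 1 applies.

For $m\ge\nu+2$, Lemma 3 and (17) give $n^{-m/2}\|\hat\pi_m\|\le Cn^{-a}\tau\rho_r$. Hence, uniformly in $B\in\mathcal B$,
$$P^*\{\hat f(S)\in B\}=\sum_{m=0}^{\nu+1}n^{-m/2}\Psi_{\hat\Sigma}[\hat\pi_m](B)+O(n^{-a}R_n).\tag{23}$$

We now replace $\hat f(S)$ by $T^*$. We may restrict attention to the event $\|Z\|\le\log^2n$, whose complement has $P^*$-probability $O(n^{-\infty})$. On this event $\|\bar X^*-\bar X\|\le\tau\log^2n$, so Taylor's theorem applies. If exactly one of $T^*$ and $\hat f(S)$ lies in $B$, then $\hat f(S)$ is within distance $\|T^*-\hat f(S)\|$ of $\partial B$.

If $\bar w>3/2$, then $\|T^*-\hat f(S)\|\le Cn^{1/2}(\tau\log^2n)^{\ell+1}<n^{-a}$ for large $\ell$. By Proposition 1(ii), the replacement costs $O(n^{-a})$.

If $\bar w\le3/2$, then $\|T^*-\hat f(S)\|\le Cn^{-a}\|S\|^{\nu+2}$. Put $\sigma=\rho_3^{1/2}\ge1$ and $\Gamma=D/\sigma$, so that $\Gamma Z=S/\sigma$. We have $E^*\|S\|^2\le C\sigma^2$, and the summands of $S$ are bounded by $Cn^{-1/2}M^{3/2}\le C\sigma$. Apply Proposition 1(ii), with $N=\nu+2$, on each event $2^i\le1+\|S\|/\sigma<2^{i+1}$. The replacement costs at most
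$$C\sum_{i\ge0}2^{-2Ni}\,n^{-a}(2^i\sigma)^{\nu+2}\le Cn^{-a}\rho_3^{(\nu+2)/2}\le Cn^{-a}\rho_r^{\vartheta'},$$
where, by (18),
$$\vartheta'=\frac{(\nu+2)(3-p)_+}{2(r-p)}\le\frac34.$$

In both cases, (23) holds with $T^*$ in place of $\hat f(S)$. Now (21) follows from Lemma 3.

If $\mathcal B$ is separating, continuity and compactness give $\sup_B|\Psi_\Sigma[\pi](B)|\ge c\|\pi\|$. This is uniform over $\pi$ of degree at most $3(\nu+1)$ and over $\Sigma$ in a compact set of positive definite matrices. Applying it to $\hat\pi_{\nu+1}$ and using Lemma 3 proves (22). $\square$

### 6.3 Step 3: proof of Theorem 3

**Part (i).** Choose $p_0\in(1+\bar w,p)$. By Lemmas 1 and 2, the event $\mathcal E(p_0)\cap\{\rho_p\le C_1\}$ has probability $1-O(n^{-\lambda})$. On this event $\rho_r\le M^{r-p}\rho_p\le Cn^{r/p-1}$, so (21) gives (6). If $p=r$, the remaining assertions follow from Lemma 3 and Proposition 2.

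**Part (ii).** Choose $p_0$ with $1+\bar w<p_0<\min(p,p_1)$, and put $\bar F(y)=\max_jP(W_j>y)$. It is enough to prove (8) under the additional assumption
$$\bar F(y)=O(y^{-p_0(\lambda+1)}).\tag{24}$$
To see this, note that (24) holds with some $\lambda'\in(0,\lambda]$ in place of $\lambda$, and that (6) and (9) remain true when $\lambda$ is reduced. The conclusion (8) for $\lambda'$ then allows us to replace $1+\lambda'$ by $\min\{1+\lambda,(p/p_0)(1+\lambda')\}$. Finitely many repetitions reach $\lambda$.

Assume (24). By Lemmas 1 and 2, $1-P\{\mathcal E(p_0)\}\le C_2n^{-\lambda}$. Put $s=p(\lambda+1)$, and suppose, for a contradiction, that $y^s\bar F(y)$ is unbounded. Then there is a sequence $y\to\infty$ along which
$$u^s:=y^s\bar F(y)\to\infty,\qquad x^s\bar F(x)\le2u^s\quad\text{for all }x\le y.$$
We may assume that $\bar F(y)=P(W_j>y)$ for one fixed $j$. Fix a large number $N$, and put $n=\lceil\{N/\bar F(y)\}^{1/(\lambda+1)}\rceil$. Then
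$$n\bar F(y)\sim Nn^{-\lambda},\qquad nu^p\sim N^{1/(\lambda+1)}y^p,\qquad y^p/n\to\infty.\tag{25}$$

For each population $j'$,
$$E[W_{j'}^p;W_{j'}\le y]\le u^p\int_0^{y/u}px^{p-1}\bar F(ux)\,dx=o(u^p).$$
Here we used dominated convergence: $\bar F(ux)\to0$ for each $x>0$, and $\bar F(ux)\le\min(1,2x^{-s})$ on the range of integration. By (25), it follows that
$$nE[W_{j'}^r;W_{j'}\le y]=o(y^r).\tag{26}$$

Fix a small $\eta\in(0,1)$. For $i\le n_j$, let $\mathcal F_i$ be the event that
$$W_{ji}>y,\qquad\|Q_j(X_{ji})\|\ge c_1W_{ji}^r,\qquad\sum_{(j',i')\ne(j,i)}W_{j'i'}^r\le\eta y^r.$$
These events are disjoint. By (9), the first two requirements together have probability $\{1-o(1)\}\bar F(y)$. The third is independent of them. Its probability tends to one, by (26), Markov's inequality and $n\bar F(y)\to0$. Hence, eventually,
$$P\Big\{\mathcal E(p_0)\cap\bigcup_i\mathcal F_i\Big\}\ge(cN-C_2)n^{-\lambda},$$
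where $c$ does not depend on $N$.

On this event, $M^r\le n\rho_r\le2M^r$ and $M^r/n\ge y^p/n\to\infty$. So $R_n=o(M^r/n)$. The sum of the $Q_{j'}(X_{j'i'})$ over all observations has norm at least $(c_1-C\eta)M^r$. For small $\eta$, (22) therefore gives
$$\Delta_n\ge cn^{-r/2}y^r=c\,(y^p/n)^{r/p}\,n^{-r(1/2-1/p)}.$$
By (25), this eventually exceeds $C_0n^{-r(1/2-1/p)}$, whatever the value of $C_0$. Since $N$ is arbitrary, this contradicts (6). $\square$

### 6.4 Proof of Theorem 1

Choose orthonormal coordinates in each block so that $\ker L_j$ is a coordinate subspace. Give weight $3/2$ to its coordinates and weight 1 to the others. These weights are admissible. Conditions (4) and (5) imply (8) with $p=r$, which proves (i).

For (ii), note that $2s/3>8/3>1+\bar w$. So (4) gives the moment assumption of Theorem 3(ii), with $p_1=8/3$.

To check (9), split $X_j-\mu_j$ into its part $\xi$ of weight 1 and its part $\xi'$ of weight $3/2$. If $x$ has only coordinates of weight 1, then $A_0(G+x)=LG+Lx$, so $Q(x)=(t^\top Lx)^r/r!$. Also, $L_j$ is injective on the coordinates of weight 1. It follows that, for a small fixed $\eta$,
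$$\|Q_j(X_j)\|\ge c\|\xi\|^r\qquad\text{whenever }\|\xi'\|^{2/3}\le\eta\|\xi\|.$$
For small $c_1$ and $y>1$, the event in (9) therefore forces $\|\xi'\|\ge cy^{3/2}$. By (4), this has probability $O(y^{-s})$. Theorem 3(ii) now gives (8), and hence (5).

For (iii), take $k=q=1$ and $d=2$. Let $\mathcal B$ be the class of half-lines, and put
$$g(x;x')=x_1+x_2^2-x_1'-(x_2')^2.$$
Let $Y$ be symmetric with $P(|Y|>y)=y^{-s}$ for $y\ge1$. Let $U$ be uniform on $[1,2]$ and independent of $Y$, and set
$$X_1=(Y,\ UY|Y|^{1/2}\log|Y|).$$
This vector has mean zero and a density. It satisfies (5), and it has all moments of order less than $2s/3$.

Use the weights $(1,3/2)$. The variable $W_1$ has all moments of order less than $s$. So $1-P\{\mathcal E(p)\}=O(n^{-\lambda})$ for each $p\in(5/2,r)$, and we choose $p$ so that $\vartheta=0$. The left side of (7) is $\exp\{t(x_1+x_2^2)\}$. The coefficient of $t^{r-2}$ in $Q(x)$ is therefore $x_1^{r-3}x_2^2/(r-3)!$.

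Put $y=(n/\log n)^{1/r}$. Consider the event that one $|Y_i|$ lies in $(y,2y]$, all the others are at most $y$, and the other observations contribute at most $2EW_1^r$ to $\rho_r$. By independence and Markov's inequality, its probability is at least $cny^{-s}=cn^{-\lambda}(\log n)^{\lambda+1}$.

On this event, $\|Q_1(X_{1i})\|\ge cy^r\log^2y\ge cn\log n$. Also $\rho_r$ is bounded by a power of $\log n$, so $R_n\le C$. By (22),
$$P\{\Delta_n\ge cn^{-(\nu+1)/2}\log n\}\ge cn^{-\lambda}(\log n)^{\lambda+1}.$$
Thus (3) fails. $\square$

### 6.5 Proof of Theorem 2

Let $V=\operatorname{Var}(Y)$. Give weight 1 to $Y$ and weight 2 to $YY^\top$, so that $W_1\asymp1+\|Y\|$. We have
$$g(\mu+(y,z);\mu)=(V+z-yy^\top)^{-1/2}y,$$
and $\gamma(\alpha)$ is the degree in $y$. So the weights are admissible, and $A_0$ is the Taylor polynomial of degree $r$ of $(V+z)^{-1/2}y$. By Theorem 3, it remains only to verify (9).

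By (7), $Q(y,yy^\top)$ is the coefficient of $\theta^r$ in
$$e^{-\|t\|^2/2}E\exp\{t^\top B_\theta(G_1+\theta y)\},\qquad B_\theta=(V+\theta^2yy^\top)^{-1/2},\quad G_1\sim N(0,V).$$
Put $\xi=\theta t^\top B_\theta y$. Since $B_\theta VB_\theta=I_q-\theta^2B_\theta yy^\top B_\theta$, this expression equals
$$\exp(\xi-\xi^2/2)=\sum_{m\ge0}He_m(1)\,\xi^m/m!,$$
where the $He_m$ are the Hermite polynomials. The part of $Q(y,yy^\top)$ of degree $r$ in $t$ is therefore $He_r(1)(t^\top V^{-1/2}y)^r/r!$.

We check that $He_r(1)\neq0$. In the formula
$$He_r(1)=1+\sum_{1\le m\le r/2}(-1)^m\frac{r(r-1)\cdots(r-2m+1)}{2^m\,m!},$$
each summand is an integer, and $m!$ divides $(r-2)\cdots(r-2m+1)$. Each summand is thus divisible by every odd prime factor of $r(r-1)$. Such a prime exists because $r\ge4$, and $He_r(1)$ is congruent to 1 modulo that prime.

Hence $\|Q(y,yy^\top)\|\ge c\|y\|^r$. For $\|y\|\ge1$, replacing $yy^\top$ by $yy^\top-V$ changes $Q$ by $O(\|y\|^{r-2})$. So $\|Q_1(X_1)\|\ge c_1W_1^r$ whenever $W_1$ is large, and (9) holds. $\square$

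## 7 Further discussion

1. For $\lambda\ge1$, our exponent $(\nu+3)(\lambda+1)$ is strictly smaller than Wood's. His theorem is stated for all $\lambda>0$, although some of its supporting lemmas exclude $\lambda<1$. Theorem 2 shows that some restriction is needed. For the scalar $t$ statistic with $\nu=1$ and $\lambda=1/5$, his condition is $E|Y|^4<\infty$, whereas a tail $O(y^{-24/5})$ is necessary.

2. Wood notes a discrepancy over how many moments are needed to keep a $p$th absolute sample moment bounded with probability $1-O(n^{-\lambda})$. He reads Hall as using $\lambda p$ moments, while his own argument uses $2\lambda p$. The exact condition is a tail $O(y^{-(\lambda+1)p})$. Sufficiency is in the proof of Lemma 1. Necessity holds because $\rho_p\le C$ forces $M\le(Cn)^{1/p}$.

3. Hall and Wood assume $\nu+3$ derivatives, whereas (A2) asks for $\nu+1$ Lipschitz derivatives and makes explicit the regularity needed in the second argument of $g$. The Lipschitz condition cannot be relaxed to a Hölder condition of order $\delta<1$. Take scalar normal data and $g(x;x')=x-x'+|x-x'|^{\nu+1+\delta}$. The formal expansion is that of $S$, but $T^*\le1$ forces $S\le1-\frac12n^{-(\nu+\delta)/2}$. By Theorem 1 applied to the mean, the error over half-lines is at least $cn^{-(\nu+\delta)/2}$ with probability tending to one.

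4. Given (4), condition (5) is necessary for each individual statistic and population. Condition (4) is optimal in a different sense: its exponent cannot be lowered over the whole class of statistics. Particular statistics may need less, as Theorem 2 shows, and Theorem 3 gives a way to treat them. We do not claim that (A3) is necessary, and we have not addressed minimal moments for non-bootstrap expansions.

## References

Angst, J. and Poly, G. (2017). A weak Cramér condition and application to Edgeworth expansions. *Electron. J. Probab.* 22, no. 59.

Babu, G. J. and Bai, Z. D. (1993). Edgeworth expansions of a function of sample means under minimal moment conditions and partial Cramér's condition. *Sankhyā A* 55.

Bai, Z. D. and Rao, C. R. (1991). Edgeworth expansion of a function of sample means. *Ann. Statist.* 19, 1295–1315.

Baum, L. E. and Katz, M. (1965). Convergence rates in the law of large numbers. *Trans. Amer. Math. Soc.* 120.

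Bhattacharya, R. N. and Ghosh, J. K. (1988). On moment conditions for valid formal Edgeworth expansions. *J. Multivariate Anal.* 27.

Chibisov, D. M. (1980). An asymptotic expansion for the distribution of a statistic admitting a stochastic expansion, I. *Theory Probab. Appl.* 25.

Das, D. (2026). High-dimensional Edgeworth expansion and bootstrap coverage for componentwise self-normalized sums. arXiv:2612.33613.

Hall, P. (1987). Edgeworth expansion for Student's $t$ statistic under minimal moment conditions. *Ann. Probab.* 15, 920–931.

Hall, P. (1988). Rate of convergence in bootstrap approximations. *Ann. Probab.* 16.

Hall, P. (1992). *The Bootstrap and Edgeworth Expansion*. Springer.

He, S., Lam, H. and Yan, Y. (2026). Studentized cheap bootstrap: achieving higher-order coverage accuracy with low computation. arXiv:2606.25968.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.

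Song, K. (2018). A uniform-in-$P$ Edgeworth expansion under weak Cramér conditions. arXiv:1806.01431.

Wood, A. T. A. (2025). A multivariate generalization of Hall's Theorem for Edgeworth expansions of bootstrap distributions. arXiv preprint, December 2025.
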